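\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\argmin}{\mathop{\rm arg\,min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sparse Group Lasso with Finitely Many Moments:\\ Sharp Sample Complexity and Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study double sparse linear regression when the design has only $q\ge2$ bounded moments. In the noiseless case, we find the worst-case sample complexity of $\ell_1+\ell_{1,2}$ minimization up to constant factors. It is the Gaussian sample size plus the median of three explicit monomials in the dimensions. The upper bound is uniform over signals and needs no irrepresentable condition. It strengthens the recovery theorem of Cai, Zhang and Zhou for sub-Gaussian designs. The lower bound holds for every convex regularizer. As a consequence, for $2<q<\infty$ the sum of the two norms can need polynomially fewer samples than either norm alone. In the noisy case, we give matching upper and lower bounds on the sum of the estimation and prediction errors of the sparse group Lasso.
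\end{abstract}

\section{Introduction}

In \emph{double sparse regression} one observes
\[
y=X\beta^*+\varepsilon,\qquad X\in\R^{n\times p},
\]
where the $p$ coordinates are split into $d$ known groups of size at most $b$. The vector $\beta^*$ is \emph{$(s,s_g)$-sparse}: it has at most $s$ non-zero entries, and they lie in at most $s_g$ groups. The usual estimator is the sparse group Lasso \cite{SFHT},
\begin{equation}\label{eq:sgl}
\hat\beta\in\argmin_\beta\ \|y-X\beta\|_2^2+\lambda\|\beta\|_1+\lambda_g\|\beta\|_{1,2},
\end{equation}
where $\|\beta\|_{1,2}$ is the sum of the Euclidean norms of the groups. Its noiseless version is
\begin{equation}\label{eq:bp}
\hat\beta\in\argmin_\beta\ \lambda\|\beta\|_1+\lambda_g\|\beta\|_{1,2}\quad\text{subject to}\quad X\beta=y.
\end{equation}

Put $s_0=s/s_g$. Cai, Zhang and Zhou \cite[Theorem 1]{CZZ} proved that \eqref{eq:bp} with $\lambda_g=\sqrt{s_0}\lambda$ recovers a given $(s,s_g)$-sparse vector with probability $1-Ce^{-cn/s}$ once $n\gtrsim s_g\log(d/s_g)+s\log(es_gb)$. They assume that the rows of $X$ are sub-Gaussian and satisfy an irrepresentable condition.

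We analyze the same estimator when the entries of $X$ have only $q\ge2$ bounded moments. Define
\[
H=s_g\log(ed/s_g)+s\log(eb/s_0),\qquad \Psi=\med\{\Psi_1,\Psi_2,\Psi_3\},
\]
where $\med$ denotes the median and
\[
\Psi_1=\sqrt s\,\Big(\frac{db}{s_0}\Big)^{1/q},\qquad
\Psi_2=\Big(\frac{s^{q/2}\,b}{s_0}\Big)^{1/(q-1)},\qquad
\Psi_3=\sqrt s\,(db)^{1/q}.
\]
Our main result is that the worst-case sample complexity is of order $H+\Psi$. This holds for all $d,b,s,s_g$, with no logarithmic gap.

\subsection{Simultaneous Structures under Heavy Tails}

Oymak et al.\ \cite{OJFEH} showed that a combination of structure-inducing norms often does little better than the best single norm. The results of \cite{CZZ} show that $\ell_1+\ell_{1,2}$ does give a gain. For sub-Gaussian designs this gain is at most logarithmic, because $\ell_1$ minimization already succeeds with $O(s\log(ep/s))$ samples.

With finitely many moments the gain can be polynomial. Take $q=4$, $s_g=1$, $d=s$ and $b=s^2$. We give one design, with i.i.d.\ rows and uncorrelated coordinates, on which the sample sizes for uniform recovery are as follows (Remark \ref{rm:gain}).
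\begin{center}
\begin{tabular}{ccc}
$\ell_1+\ell_{1,2}$ & $\ell_1$ alone & $\ell_{1,2}$ alone\\ \hline
$O(s\log s)$ & $\Omega(s^{5/4})$ & $\Omega(s^2)$
\end{tabular}
\end{center}

\subsection{Optimality and Related Literature}

The closest work after \cite{CZZ} is by Li, Zhang and Yin \cite{LZY}. They obtained the minimax rate $\sigma^2H/n$ for the sparse group Lasso without the irrepresentable condition; see \cite{ZLLY} for a hard thresholding method. They treat sub-Gaussian designs and a weak moment class modelled on \cite{LM}. Our sub-Gaussian case is included for completeness, and its order is essentially theirs. Their analysis requires every set of $s_0$ columns in a group to have operator norm $O(\sqrt n)$. With $q$ moments a single entry can be of order $(np)^{1/q}$, so for $q>2$ this requirement can force $n\gtrsim p^{2/(q-2)}$. For the parameters of the example above, that is $n\gtrsim s^3$.

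For ordinary sparsity, Lecu\'e and Mendelson \cite{LM} showed that about $\log p$ well-behaved moments give $\ell_1$ minimization its Gaussian sample complexity; see also \cite{DLR,AK}. They also showed that, with $q$ moments, order $(p/\log p)^{1/q}$ samples can be necessary even for $s=1$. Recent examples \cite{FXZT,Zhao} show that Gaussian width does not control restricted eigenvalues of general heavy-tailed designs. Another line of work changes the estimator by truncating the data \cite{Wei}. To our knowledge, no earlier paper gives matching bounds for \eqref{eq:sgl} or \eqref{eq:bp} with non-trivial groups and a fixed number of moments.

Our upper bounds follow the small-ball method \cite{KM,LM}. The new step is a row deletion lemma, which uses Talagrand's control by several points \cite{Tal}. Our lower bounds extend the spiky columns of \cite{LM} to blocks whose size is matched to the group structure. They also use the atomic norm viewpoint of \cite{CRPW} and, in the noisy case, Bellec's dichotomy between the noise barrier and the large signal bias \cite{Bel}.

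\subsection{Organization of the Paper}

Section \ref{sec:noiseless} treats the noiseless case and Section \ref{sec:noisy} the noisy case. Section \ref{sec:disc} describes what remains open. Proofs are in Section \ref{sec:proofs}, and auxiliary facts are in Appendix \ref{sec:tech}.

\section{$\ell_1+\ell_{1,2}$ Minimization in the Noiseless Case}\label{sec:noiseless}

\subsection{Notation and Preliminaries}

The integers $s,s_g$ satisfy $1\le s_g\le d$ and $s_g\le s\le\min\{s_gb,p\}$. We write $X_i$ for the $i$th row of $X$ and $h_{(j)}$ for the $j$th group of $h$. The vector $h_S$ is $h$ with the entries outside $S$ set to zero. Let $\cS$ be the family of supports of $(s,s_g)$-sparse vectors, and define
\[
N(h)=\frac{\|h\|_1}{\sqrt s}+\frac{\|h\|_{1,2}}{\sqrt{s_g}},\qquad
\Delta(\beta)=\min_{S\in\cS}N(\beta_{S^c}),\qquad
\cT=\{h:\|h\|_2\le1,\ N(h)\le1\}.
\]
Let $\cA$ be the set of $(s,s_g)$-sparse unit vectors. Its convex hull $K$ is the unit ball of a norm $\|\cdot\|_K$, whose dual norm is $D(x)=\max_{S\in\cS}\|x_S\|_2$. The variables $\eta_1,\dots,\eta_n$ are independent random signs, independent of the design. In upper bounds, the constants $C,c$ depend only on the parameters $q,\kappa$ below. In Theorems \ref{th:lower} and \ref{th:noisylower} they are absolute.

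\subsection{Sample Complexity}

\begin{Assumption}[Moment assumption]\label{as}
The rows of $X$ are i.i.d.\ copies of a vector $x$ such that, for some $\kappa>0$, some $q\ge2$ and all $v\in\R^p$,
\[
\E|\ip xv|\ge\kappa\|v\|_2,\qquad \E\ip xv^2\le\|v\|_2^2,\qquad \max_{l\le p}\E|x_l|^q\le1 .
\]
We also allow $q=\infty$. In that case the last condition is replaced by $\E e^{\ip xv}\le e^{\|v\|_2^2/2}$, and we set $\Psi=0$.
\end{Assumption}

The upper bounds are normalized to one by rescaling $X$ and $y$. After such a rescaling, the sub-Gaussian assumption of \cite{CZZ} gives Assumption \ref{as} with $q=\infty$. The first inequality follows from H\"older's inequality and the bound on fourth moments.

\begin{Theorem}[Exact and stable recovery]\label{th:upper}
Suppose Assumption \ref{as} holds and $n\ge C(H+\Psi)$. Let $\lambda_g=\sqrt{s_0}\lambda>0$. With probability at least $1-\exp(-\kappa^4n/8)$, simultaneously for all $\beta^*\in\R^p$, every solution of \eqref{eq:bp} with $y=X\beta^*$ satisfies
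\[
\|\hat\beta-\beta^*\|_2\le\Delta(\beta^*)/7 .
\]
In particular, all $(s,s_g)$-sparse vectors are recovered exactly.
\end{Theorem}

The case $q=\infty$ contains \cite[Theorem 1]{CZZ}. For finite $q$, no choice of regularizer removes the term $\Psi$. In the next two theorems, all groups have size $b$ and $2\le q<\infty$.

\begin{Theorem}[Lower bound for every convex regularizer]\label{th:lower}
There is a centered design with diagonal covariance that satisfies Assumption \ref{as} with $\kappa=1/(3\sqrt q)$ and has the following property. Let $n\le c(H+\Psi)$ and let $f:\R^p\to\R$ be convex. Then there is an $(s,s_g)$-sparse $\beta^*$ which, with probability at least $1/2$, is not the unique minimizer of $f$ on $\{\beta:X\beta=X\beta^*\}$.
\end{Theorem}

This design satisfies the irrepresentable condition of \cite{CZZ}, and also $\E|\ip xv|^q\le\|v\|_2^q$ for all $v$. Adding these hypotheses would therefore not improve Theorem \ref{th:upper}.

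We can also treat every ratio $\gamma=\lambda_g/\lambda\in[0,\infty]$. Let $n_q(\gamma)$ be the least $n$ for which \eqref{eq:bp} recovers all $(s,s_g)$-sparse vectors with probability above $1/2$, under every design that satisfies Assumption \ref{as} with $\kappa=1/(3\sqrt q)$. Write $\Phi(s,s_g)=H+\Psi$.

\begin{Theorem}[Sample complexity for every tuning]\label{th:tuning}
Up to constants depending only on $q$,
\[
n_q(\gamma)\asymp\Phi(s',s_g'),\qquad s'=\med\{s,\lceil\gamma^2s_g\rceil,s_gb\},\quad
s_g'=\med\{s_g,\lceil s/\gamma^2\rceil,\min(s,d)\}.
\]
In particular, $n_q(\sqrt{s_0})\asymp H+\Psi$.
\end{Theorem}

\begin{Remark}[The three regimes]\rm
The number $\Psi$ is the solution $n$ of
\[
(n/\sqrt s)^q=(b/s_0)\med\{d,n,ds_0\}.
\]
In our worst-case design, each row has a spike on a random block of $k$ coordinates inside one group. The moment bound allows spikes of height about $(db/k)^{1/q}$. Recovery fails when it is cheaper to fit $y$ row by row with the spikes than to use $\beta^*$. Narrow spikes are higher, but they pay too much group penalty unless each used group receives about $s_0$ coordinates. This leads to $k\approx s_0$ if $n\le d$, to $k\approx s_0d/n$ if $d<n<ds_0$, and to $k=1$ otherwise. Only the last regime occurs for ordinary sparsity.
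\end{Remark}

\begin{Remark}[Comparison with a single norm]\label{rm:gain}\rm
Theorem \ref{th:tuning} gives
\[
n_q(0)\asymp s\log(ep/s)+\sqrt s\,p^{1/q},\qquad
n_q(\infty)\asymp s_g\{b+\log(ed/s_g)\}+\sqrt{s_gb}\,d^{1/q}.
\]
Let $2<q<\infty$, $s_g=1$, $d=s$ and $b=\lceil s^{q/2}\rceil$. Then $\Psi_1\asymp\Psi_2\asymp s$, so Theorem \ref{th:upper} needs $O(s\log s)$ samples on every admissible design. On the design that gives the lower bound for $n_q(0)$, $\ell_1$ minimization needs $\Omega(s^{1+1/q})$ samples. Uniform recovery by $\ell_{1,2}$ minimization needs $n\ge b\ge s^{q/2}$ for every matrix. Indeed, a coordinate vector of the first group is recovered only if it lies in the row space of that group's submatrix.
\end{Remark}

\subsection{Proof Sketches}

Define
\begin{equation}\label{eq:rho}
r_n=\med\Big\{\Big(\frac{\Psi_1}n\Big)^{\frac q{q+2}},\ \Big(\frac{\Psi_2}n\Big)^{\frac{q-1}q},\ \Big(\frac{\Psi_3}n\Big)^{\frac q{q+2}}\Big\},\qquad
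\rho_n=\max\big\{\sqrt{H/n},\,r_n\big\},
\end{equation}
with $r_n=0$ if $q=\infty$. All three exponents are at least $1/2$. Hence $n\ge C(H+\Psi)$ with $C\ge1$ implies $\rho_n\le C^{-1/2}$.

The small-ball method asks for a bound on the Rademacher complexity of $\cT$. Under heavy tails, a few rows can dominate this complexity. Our key lemma deletes them in a way that does not depend on the signs.

\begin{Lemma}[Row deletion]\label{lm:delete}
Let $2\le q<\infty$ and $0<\theta\le1$. Let $w_1,\dots,w_n\in\R^p$ be i.i.d., with $\E\ip{w_1}v^2\le\theta\|v\|_2^2$ for all $v$ and $\E|w_{1l}|^q\le\theta$ for all $l$. For each $\rho\ge\rho_n$ there is a set $O\subseteq[n]$, determined by $w_1,\dots,w_n$, such that
\[
\E|O|\le C\theta n\rho^2,\qquad \E\sup_{h\in\cT}\sum_{i\notin O}\eta_i\ip{w_i}h\le Cn\rho .
\]
\end{Lemma}

The deletion takes place only in the analysis. It gives the following bound, from which Theorem \ref{th:upper} is a short step.

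\begin{Lemma}[Restricted eigenvalue]\label{lm:re}
Suppose Assumption \ref{as} holds and $n\ge C(H+\Psi)$. With probability at least $1-\exp(-\kappa^4n/8)$,
\[
\|h\|_2\le\max\Big\{\frac{4\|Xh\|_2}{\kappa\sqrt n},\ \frac{N(h)}{18}\Big\}\quad\text{for all }h\in\R^p.
\]
\end{Lemma}

The noiseless lower bounds rest on the next statement.

\begin{Lemma}[Cheap interpolation]\label{lm:cheap}
Suppose all groups have size $b$ and $2\le q<\infty$. There is a centered design with diagonal covariance that satisfies Assumption \ref{as} with $\kappa=1/(3\sqrt q)$ and has the following property. For $n\le c(H+\Psi)$, with $c$ absolute, and for each fixed unit vector $\beta^*$,
\[
\bbP\big(X\beta^*=Xz\text{ for some }z\text{ with }\|z\|_K\le1/5\big)\ge1/2 .
\]
\end{Lemma}

\section{Sparse Group Lasso in the Noisy Case}\label{sec:noisy}

Let $\varepsilon$ be independent of $X$, with i.i.d.\ centered Gaussian entries of variance $\sigma^2>0$. We measure estimation and prediction together by
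\[
\cL(h)=\|h\|_2+\|Xh\|_2/\sqrt n .
\]

\begin{Theorem}[Upper bound on the error]\label{th:noisy}
Suppose Assumption \ref{as} holds, $n\ge C(H+\Psi)$ and $\rho\ge\rho_n$. Take $\lambda=C_*\sigma n\rho/\sqrt s$, with $C_*$ a sufficiently large constant, and $\lambda_g=\sqrt{s_0}\lambda$. With probability at least $1-5\cdot2^{-n\rho^2}-\exp(-\kappa^4n/8)$, simultaneously for all $\beta^*\in\R^p$, every solution of \eqref{eq:sgl} satisfies
\[
\cL(\hat\beta-\beta^*)\le C\{\sigma\rho+\Delta(\beta^*)\}.
\]
\end{Theorem}

\begin{Theorem}[Lower bound for every norm penalty]\label{th:noisylower}
Suppose all groups have size $b$, $2\le q<\infty$ and $Cs/n\le r_n^2\le1$. There is a design that satisfies Assumption \ref{as} with $\kappa=1/(3\sqrt q)$ and has the following property. For every norm $f$ there is an $(s,s_g)$-sparse $\beta^*$ such that, with probability at least $1/2$, every minimizer $\hat\beta$ of $\|y-X\beta\|_2^2+f(\beta)$ satisfies
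\[
\cL(\hat\beta-\beta^*)\ge c\sigma r_n .
\]
\end{Theorem}

\begin{Remark}[Optimality]\rm
For $d,b\ge3$, no estimator has squared risk of smaller order than $\sigma^2H/n$ under the Gaussian design \cite[Theorem 5]{CZZ}. This covers the range $r_n^2<Cs/n$ omitted from Theorem \ref{th:noisylower}. Thus $\sigma\rho_n$ is the worst-case order of $\cL$ for the best tuning of \eqref{eq:sgl}, and no other norm does better. If $\Psi\lesssim H$, the sparse group Lasso attains the Gaussian minimax rate for all $n\gtrsim H$. This is the case in Remark \ref{rm:gain}.
\end{Remark}

\section{Discussions}\label{sec:disc}

Three points are not settled here. First, we do not track how the constants in the upper bounds grow with $q$. Second, the lower bound in Theorem \ref{th:noisylower} is for the combined loss $\cL$. The upper bound applies to the estimation error alone, but we do not claim that the term $r_n$ is sharp for it. Third, the lower bounds concern penalties chosen before $X$ is drawn, although they may depend on its law. They do not apply to non-convex methods or to methods that preprocess the design.

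\section{Proofs}\label{sec:proofs}

Facts (F1)--(F3) and Lemmas \ref{lm:geom} and \ref{lm:tal} are stated in Appendix \ref{sec:tech}.

\subsection{Proof of Lemma \ref{lm:delete}}

Put
\[
\alpha=\frac{n\rho}{\sqrt s},\qquad m=\frac{n\rho^2}{s_g},\qquad \tau=\frac{\sqrt{s_g}}\rho,\qquad
B=\frac{n\rho}{\sqrt{s_g}}=m\tau=\frac n\tau=\sqrt{s_0}\,\alpha .
\]
We first prove the conclusion under the conditions
\begin{equation}\label{eq:main}
n\rho^2\ge H/2,\qquad \alpha^q\ge nb/s_0,\qquad \alpha^q\rho^2\ge db/s_0 .
\end{equation}
Multiplying $\rho$ by a constant only changes $C$. So we may assume that $n\rho^2\ge C_0H$ and $\alpha^q\ge C_0nb/s_0$, with $C_0=C_0(q)$ large. Then $m\ge2$ and $de^{-m}\le s/b\le s_g$.

Write $w_{i(j)}$ for the $j$th group of $w_i$. Let $U_j$ be the set of vectors $u$ on group $j$ with $\|u\|_2+\|u\|_1/\sqrt{s_0}\le1$.

\medskip\noindent\emph{Step 1: the complexity of one group.} We show that
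\begin{equation}\label{eq:A}
A_j:=\E\sup_{u\in U_j}\Big|\sum_i\eta_i\ip{w_{i(j)}}u\Big|\le CB .
\end{equation}
Let $z=\sum_i\eta_iw_{i(j)}$. For $u\in U_j$,
\[
|\ip zu|\le\alpha\sqrt{s_0}+\Big\{\sum_l(|z_l|-\alpha)_+^2\Big\}^{1/2}.
\]
It is therefore enough to prove $\E(|z_l|-\alpha)_+^2\le C\alpha^2s_0/b$. If $q=2$, this follows from $\E z_l^2\le n\le\alpha^2s_0/b$. Let $q>2$, and note that $\alpha^2/n\ge C_0\log(eb/s_0)$. For $t\ge\alpha$, (F1) gives $\bbP(|z_l|>t)\le e^{-t^2/(12n)}+Cnt^{-q}$. Integrating,
\[
\E(|z_l|-\alpha)_+^2\le Cne^{-\alpha^2/(12n)}+Cn\alpha^{2-q}\le C\alpha^2s_0/b .
\]

\medskip\noindent\emph{Step 2: choice of the deleted rows.} For $I\subseteq[n]$, let
\[
Y_j(I)=\sup_{u\in U_j}\sum_{i\in I}\big(|\ip{w_{i(j)}}u|-\tau\big)_+ .
\]
Each summand has mean at most $1/\tau=B/n$ and variance at most $\theta$. By symmetrization and contraction, the supremum norm of the centered sum has mean at most $4A_j$. By H\"older's inequality,
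\[
|\ip{w_{i(j)}}u|\le\|w_{i(j)}\|_q\,\|u\|_1^{1-2/q}\|u\|_2^{2/q}\le s_0^{1/2-1/q}\|w_{i(j)}\|_q .
\]
Thus the supremum over $u$ of one summand has $q$th moment at most $\theta bs_0^{q/2-1}$. Apply (F1) with $t=2B$, and use $B^2=nm$. For a suitable $C_1$,
\[
\pi_j:=\bbP\big(Y_j([n])>C_1B\big)\le e^{-m/\theta}+C\theta\frac{nb}{s_0\alpha^q}
\le\theta\Big(e^{-m}+C\frac{nb}{s_0\alpha^q}\Big).
\]
Hence $\pi_j\le1/2$. By the third condition in \eqref{eq:main}, $\sum_j\pi_j\le\theta(s_g+Cn\rho^2)\le C\theta n\rho^2$.

Let $O_j$ be a smallest set with $Y_j(O_j^c)\le2C_1B$, with ties broken in a fixed order. The set function $Y_j$ is monotone and subadditive, so Lemma \ref{lm:tal} gives
\[
\E|O_j|\le\E2^{|O_j|}-1\le(1-\pi_j)^{-2}-1\le6\pi_j .
\]
Set $O=\bigcup_jO_j$. Then $\E|O|\le C\theta n\rho^2$, and $Y_j(O^c)\le2C_1B$ for every $j$.

\medskip\noindent\emph{Step 3: combining the groups.} For $h\in\cT$, write $h_{(j)}=a_ju_j$ with $a_j=\|h_{(j)}\|_2+\|h_{(j)}\|_1/\sqrt{s_0}$ and $u_j\in U_j$. Then
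\[
\|a\|_1=\sqrt{s_g}\,N(h)\le\sqrt{s_g},\qquad \|a\|_2\le2\sqrt{b/s_0}.
\]
Let $\varphi(t)=\med\{-\tau,t,\tau\}$ and $F_h(w)=\sum_ja_j\varphi(\ip{w_{(j)}}{u_j})$. By Step 2,
\begin{equation}\label{eq:rem}
\sum_{i\notin O}|\ip{w_i}h-F_h(w_i)|\le\sum_ja_jY_j(O^c)\le2C_1n\rho .
\end{equation}
The set $O$ does not depend on the signs. Jensen's inequality, applied conditionally on the $w_i$, therefore lets us restore the deleted rows in the clipped sum:
\[
\E\sup_{h\in\cT}\sum_{i\notin O}\eta_iF_h(w_i)\le\E\sup_{h\in\cT}\sum_{i=1}^n\eta_iF_h(w_i)\le\E\sup_{h\in\cT}\sum_ja_jW_j,
\]
where $W_j=\sup_{u\in U_j}|\sum_{i\le n}\eta_i\varphi(\ip{w_{i(j)}}u)|$. By contraction and \eqref{eq:A}, $\E W_j\le Cm\tau$. For $t\ge m$ we have $\sqrt{nt}\le\tau t$, so (F2) gives $\bbP(W_j>C_2\tau t)\le e^{-t}$. Hence $\E(W_j-C_2B)_+^2\le C\tau^2e^{-m}$. By the Cauchy--Schwarz inequality,
\[
\E\sup_{h\in\cT}\sum_ja_jW_j\le C_2B\sqrt{s_g}+2\sqrt{b/s_0}\,\big(Cd\tau^2e^{-m}\big)^{1/2}\le C(B+\tau)\sqrt{s_g}\le Cn\rho .
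\]
Together with \eqref{eq:rem}, this proves the lemma under \eqref{eq:main}.

\medskip\noindent\emph{Step 4: the remaining case.} The statements that $\rho$ is at least the first, second and third entry of the median in \eqref{eq:rho} are, respectively,
\[
\alpha^q\rho^2\ge db/s_0,\qquad\alpha^q\ge nb/s_0,\qquad\alpha^q\rho^2\ge db .
\]
At least two of them hold, and the third implies the first. So if \eqref{eq:main} fails, then $\alpha^q\rho^2\ge db$ and $\alpha^q<nb/s_0$. It follows that $n\rho^2>ds_0$, and hence $p/s\le(b/s_0)(n\rho^2/s)$.

Now treat every coordinate as its own group, so that $(d,b,s_g,s_0)$ becomes $(p,1,s,1)$. The new value of $H$ is
\[
s\log(ep/s)+s\le H+s\log(en\rho^2/s)\le2n\rho^2 .
\]
Also $\alpha^2\ge n$, so $\alpha^q\ge n$, and $\alpha^q\rho^2\ge p$. Thus \eqref{eq:main} holds for the new partition. The new norm is $2\|h\|_1/\sqrt s\le2N(h)$, so $\cT$ is contained in twice the new set $\cT$. Steps 1--3 finish the proof. \hfill$\square$

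\subsection{Proof of Lemma \ref{lm:re}}

Let $\psi(t)=\min\{|t|,1/\kappa\}$ and $\mathcal C=\{h:\|h\|_2=1,\ N(h)\le18\}\subseteq18\cT$. We may assume that $\mathcal C$ is not empty. Since $(|t|-1/\kappa)_+\le\kappa t^2/4$, we have $\E\psi(\ip xh)\ge3\kappa/4$ on $\mathcal C$. Put
\[
Z=\sup_{h\in\mathcal C}\Big\{\E\psi(\ip xh)-\frac1n\sum_i\psi(\ip{X_i}h)\Big\}.
\]
Take $O$ from Lemma \ref{lm:delete} with $w_i=X_i$, $\theta=1$ and $\rho=\rho_n$. If $q=\infty$, take $O=\emptyset$ and use Lemma \ref{lm:geom}(c) instead. We symmetrize, bound each term in $O$ by $1/\kappa$, and apply contraction to the other terms conditionally on $X$. This gives
\[
\E Z\le\frac2n\Big\{\frac{\E|O|}\kappa+18\,\E\sup_{h\in\cT}\sum_{i\notin O}\eta_i\ip{X_i}h\Big\}\le C(\rho_n^2/\kappa+\rho_n)\le\kappa/4 .
\]
Changing one row changes $Z$ by at most $1/(\kappa n)$. By the bounded differences inequality, $Z\le\kappa/2$ with probability at least $1-\exp(-\kappa^4n/8)$. On this event $\|Xh\|_2/\sqrt n\ge n^{-1}\sum_i\psi(\ip{X_i}h)\ge\kappa/4$ for all $h\in\mathcal C$. Homogeneity gives the claim. \hfill$\square$

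\subsection{Proof of Theorem \ref{th:upper}}

Let $h=\hat\beta-\beta^*$. Since $Xh=0$, Lemma \ref{lm:re} gives $N(h)\ge18\|h\|_2$. Since $N(\hat\beta)\le N(\beta^*)$, Lemma \ref{lm:geom}(a) gives $N(h)\le4\|h\|_2+2\Delta(\beta^*)$. Hence $14\|h\|_2\le2\Delta(\beta^*)$. \hfill$\square$

\subsection{The Block-Spiked Design}\label{sec:design}

Suppose that $\nu\ge s$ and $0<\zeta\le1$ satisfy
\begin{equation}\label{eq:fix}
\zeta\alpha^q=\frac b{s_0}\med\{d,\nu,ds_0\},\qquad\text{where }\alpha=\frac\nu{\sqrt{\zeta s}} .
\end{equation}
We shall use $(\nu,\zeta)=(\Psi,1)$ and $(\nu,\zeta)=(nr_n^2,r_n^2)$. To check \eqref{eq:fix} for them, consider the ratios of $\zeta\alpha^qs_0/b$ to $d$, $\nu$ and $ds_0$. Along $(\nu,\zeta)=(t,1)$ these ratios increase with $t$ and equal one at $\Psi_1$, $\Psi_2$ and $\Psi_3$, respectively. Along $(nt^2,t^2)$ they increase and equal one at the three entries of the median in \eqref{eq:rho}. At the median of the roots, the median of the ratios is one.

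Let $k_0=\med\{1,s_0d/\nu,s_0\}$ and $k=\lceil k_0\rceil\le b$. The right side of \eqref{eq:fix} equals $db/k_0$. Choose $\lfloor b/k\rfloor$ disjoint blocks of size $k$ in each group. Their total number $L$ lies between $db/(4k_0)$ and $db/k_0$. Put $M=(L/\zeta)^{1/q}\ge1$. Then
\begin{equation}\label{eq:M}
\alpha/2\le M\le\alpha,\qquad L\ge\zeta M^2\ge\nu^2/(4s).
\end{equation}

Define a random vector $v$ as follows. With probability $1-\zeta$ it is zero. Otherwise it has independent random signs on a uniformly chosen block, and zeros elsewhere. Let $x=g+Mv$, where $g$ is an independent standard Gaussian vector. Then $x$ is centered, and its covariance is diagonal with entries in $[1,2]$. For a unit vector $\beta$, Jensen's inequality gives $\E|\ip x\beta|\ge\sqrt{2/\pi}$. Khintchine's inequality gives
\[
\E|\ip{Mv}\beta|^q\le\frac{\zeta M^q}Lq^{q/2}\sum_{\text{blocks }T}\|\beta_T\|_2^q\le q^{q/2}.
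\]
So $(\E|\ip x\beta|^q)^{1/q}\le2\sqrt q$, and $x/(2\sqrt q)$ satisfies Assumption \ref{as} with $\kappa=1/(3\sqrt q)$. The same is true of $g/(2\sqrt q)$. We omit the factor $1/(2\sqrt q)$ below. This does not affect Lemma \ref{lm:cheap}. In Theorem \ref{th:noisylower}, restoring the factor rescales $\beta$ and $f$ and can only increase $\cL$.

Write $X=\Gamma+MV$, where $\Gamma$ is the Gaussian part. Call a row \emph{private} if it has a spike and no other row uses the same block. Let $I$ be a set of at most $\nu$ private rows. Let $Q$ be the matrix with the orthonormal columns $V_i/\sqrt k$, $i\in I$. For $a\in\R^I$, extended by zeros to $\R^n$,
\begin{equation}\label{eq:Q}
XQa=\Gamma Qa+M\sqrt k\,a,\qquad \|Qa\|_K\le4\sqrt{k\nu/s}\,\|a\|_2 .
\end{equation}
For the inequality, note that $Qa$ has at most $k\nu$ non-zero entries, in at most $\min\{\nu,d\}\le k\nu/s_0$ groups. Hence $N(Qa)\le2\sqrt{k\nu/s}\,\|a\|_2$, and Lemma \ref{lm:geom}(b) applies.

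\subsection{Proof of Lemma \ref{lm:cheap}}

Let $\delta>0$ be a small absolute constant, let $c=\delta^2/2$, and put $y=X\beta^*$.

\medskip\noindent\emph{Case 1: $\delta\Psi<H$.} Then $n\le\delta H$, and we use the standard Gaussian design. The $k$ largest absolute values among $t$ standard Gaussians have expected Euclidean norm $\gtrsim\sqrt{k\log(et/k)}$. Apply this to one coordinate from each group, and then to all coordinates of $s_g$ fixed groups. It follows that $\E D(g)\ge c_1\sqrt H$.

By (F3), with probability at least $0.98$ we have $D(X^\top u)\ge(c_1\sqrt H-4\sqrt n)\|u\|_2\ge10\sqrt n\|u\|_2$ for all $u$. The left side is the support function of $XK$, so $XK$ contains the ball of radius $10\sqrt n$. With probability at least $3/4$ we also have $\|y\|_2\le2\sqrt n$. This proves the claim.

\medskip\noindent\emph{Case 2: $\delta\Psi\ge H$.} Then $n\le\delta\Psi$. We use Section \ref{sec:design} with $(\nu,\zeta)=(\Psi,1)$. The event in the lemma survives the removal of rows, so we may take $n=\lfloor\delta\Psi\rfloor\ge s$. By \eqref{eq:M}, $M\ge\Psi/(2\sqrt s)$ and $n^2/L\le4\delta^2s$.

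Let $I$ be the set of private rows and $J=[n]\setminus I$. Fix $S\in\cS$ with $|S|=s$, and let $W$ be the space of vectors $w$ supported on $S$ with $Vw=0$. We fit the rows in $I$ with spikes and the rows in $J$ with a vector from $W$.

Given row $i$, the probability that $i\in J$ is at most $n/L$. Thus $\E|J|\le4\delta^2s$ and $\E\|y_J\|_2^2\le8\delta^2s$. The expected number of rows whose block meets $S$ is at most $ns/L\le4\delta^2s$. Finally, $\E\|y\|_2^2\le2n$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:markov}
|J|\le s/1000,\qquad \dim W\ge s/2,\qquad\|y_J\|_2\le\sqrt s/40,\qquad\|y\|_2\le4\sqrt n .
\end{equation}
Condition on a matrix $V$ that satisfies the first two bounds, and let $\Pi$ be the orthogonal projection onto $W$. By (F3), with conditional probability at least $0.9$,
\[
\|\Gamma Q\|\le5\sqrt n,\qquad\|\Gamma\Pi\|\le5\sqrt n,\qquad
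\|\Pi\Gamma^\top u_J\|_2\ge\tfrac12\sqrt s\,\|u_J\|_2\quad\text{for all }u\in\R^n.
\]
For the last bound, note that $J\ne\emptyset$ forces $s\ge1000$, and then $\sqrt{s/2}-\sqrt{|J|}-3\ge\sqrt s/2$.

Let $R=5\sqrt n/(M\sqrt k)$ and
\[
\mathcal Z=\{Qa+w:\ \|a\|_2\le R,\ w\in W,\ \|w\|_2\le1/10\}.
\]
By \eqref{eq:Q}, every $z\in\mathcal Z$ has $\|z\|_K\le40\sqrt\delta+1/10\le1/5$. Also $5\sqrt nR\le50\delta\sqrt s\le50\delta\sqrt n$. Therefore, for every $u\in\R^n$,
\begin{align*}
\max_{z\in\mathcal Z}\ip u{Xz}
&=R\|Q^\top X^\top u\|_2+\tfrac1{10}\|\Pi\Gamma^\top u\|_2\\
&\ge R\big(M\sqrt k\|u_I\|_2-5\sqrt n\|u\|_2\big)+\tfrac1{10}\big(\tfrac12\sqrt s\|u_J\|_2-5\sqrt n\|u_I\|_2\big)\\
&\ge4\sqrt n\,\|u_I\|_2+\tfrac1{40}\sqrt s\,\|u_J\|_2\ \ge\ \ip uy ,
\end{align*}
where the last step uses \eqref{eq:markov}. The set $X\mathcal Z$ is compact and convex, so it contains $y$. \hfill$\square$

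\subsection{Proof of Theorem \ref{th:lower}}

Use the design of Lemma \ref{lm:cheap}, and let $\beta^*$ maximize $f$ on the compact set $\cA$. By convexity, $f\le f(\beta^*)$ on $K$. With probability at least $1/2$ there is a feasible $z\in K/5\subseteq K$. It satisfies $f(z)\le f(\beta^*)$, and $z\ne\beta^*$ because $\|z\|_2\le1/5$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:tuning}}

Let $N'$ and $K'$ be the versions of $N$ and $K$ for $(s',s_g')$. Normalize the objective as
\[
f=\frac{\gamma^{-1}\|\cdot\|_1+\|\cdot\|_{1,2}}{\sqrt{s_g}}\quad\text{if }\gamma^2\ge s_0,\qquad
f=\frac{\|\cdot\|_1+\gamma\|\cdot\|_{1,2}}{\sqrt s}\quad\text{if }\gamma^2<s_0 .
\]
We claim that
\begin{equation}\label{eq:compare}
f\le\sqrt2\,N',\qquad N'\le2f+\|\cdot\|_2 .
\end{equation}
If $\gamma^2\ge s_0$, then $s_g'=s_g$ and $s'=\min\{\lceil\gamma^2s_g\rceil,s_gb\}\le2\gamma^2s_g$. Otherwise $s'=s$ and $s_g'=\min\{\lceil s/\gamma^2\rceil,s,d\}\le2s/\gamma^2$. This gives the first inequality. If the ceiling attains the minimum, then $N'\le f$. In the other three cases, the second inequality follows from $\|h\|_1\le\sqrt b\|h\|_{1,2}$, $\|h\|_{1,2}\le\|h\|_1$ and $\|h\|_{1,2}\le\sqrt d\|h\|_2$, respectively.

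Let $n\ge C\Phi(s',s_g')$. By Lemma \ref{lm:re} and \eqref{eq:compare}, with probability above $1/2$ we have $f(h)\ge8\|h\|_2$ on $\ker X$. Lemma \ref{lm:geom}(a) then gives $f(\beta^*+h)\ge f(\beta^*)+4\|h\|_2$ for all $(s,s_g)$-sparse $\beta^*$ and all $h\in\ker X$. So all these vectors are recovered.

Let $n\le c\Phi(s',s_g')$. Take a unit vector $\beta^*$ with $\lfloor s_0\rfloor$ non-zero entries in each of $s_g$ groups, all equal. Then $f(\beta^*)\ge1/\sqrt2$. Since $N'\le2$ on $K'$, we have $f\le2\sqrt2/5<1/\sqrt2$ on $K'/5$. By Lemma \ref{lm:cheap} for $(s',s_g')$, recovery fails with probability at least $1/2$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:noisy}}

Let $\xi=\varepsilon/\sigma$. For a set $J$ of rows, write $X_J$ for the corresponding submatrix. Define
\[
\omega(J)=\E_\xi\sup\Big\{\sum_{i\in J}\xi_i\ip{X_i}h:\ h\in\cT,\ \|X_Jh\|_2\le\sqrt n\Big\},\qquad
\Omega(I)=\max_{J\subseteq I}\omega(J).
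\]
The set function $\Omega$ is monotone and subadditive, and $\Omega(I)\le\sqrt{n|I|}$.

We first show that $\E\Omega([n])\le Cn\rho$. If $q=\infty$, drop the constraint on $\|X_Jh\|_2$, restore all rows by Jensen's inequality, and use Lemma \ref{lm:geom}(c).

Let $q<\infty$. Write $\xi_i=\int_0^\infty\eta_i1\{|\xi_i|>t\}\,dt$, where the signs $\eta_i$ are independent of the $|\xi_i|$. Put $\pi_t=\bbP(|\xi_1|>t)$. The vectors
\[
w_i^t=\pi_t^{-1/(2q)}1\{|\xi_i|>t\}X_i
\]
satisfy the hypothesis of Lemma \ref{lm:delete} with $\theta=\pi_t^{1/2}$. Let $O_t$ be the resulting set. At level $t$, the rows in $J\cap O_t$ contribute at most $\sqrt{n|O_t|}$, because $\|X_Jh\|_2\le\sqrt n$. By Jensen's inequality, we may enlarge the remaining rows $J\setminus O_t$ to $[n]\setminus O_t$. The resulting bound does not depend on $J$, so
\begin{align*}
\E\Omega([n])&\le\int_0^\infty\Big\{\E\sqrt{n|O_t|}+\pi_t^{1/(2q)}\,\E\sup_{h\in\cT}\sum_{i\notin O_t}\eta_i\ip{w_i^t}h\Big\}dt\\
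&\le Cn\rho\int_0^\infty\big(\pi_t^{1/4}+\pi_t^{1/(2q)}\big)dt\le Cn\rho .
\end{align*}

By Markov's inequality, $\Omega([n])\le Cn\rho$ with probability at least $1/2$. By Lemma \ref{lm:tal}, with probability at least $1-4\cdot2^{-n\rho^2}$ there is a set $O$ with $|O|\le n\rho^2$ and $\Omega(O^c)\le2Cn\rho$. In that case $\omega([n])\le\Omega(O^c)+\Omega(O)\le(2C+1)n\rho$.

The supremum defining $\omega([n])$ is $\sqrt n$-Lipschitz in $\xi$. It therefore exceeds its mean by more than $2n\rho$ with probability at most $e^{-2n\rho^2}$. By homogeneity, with probability at least $1-5\cdot2^{-n\rho^2}$,
\begin{equation}\label{eq:noise}
\ip\varepsilon{Xh}\le C_3\sigma n\rho\big\{\|h\|_2+N(h)+\|Xh\|_2/\sqrt n\big\}\quad\text{for all }h .
\end{equation}

Take $C_*\ge4C_3$ and $r=C_*\sigma\rho$, so that the penalty in \eqref{eq:sgl} is $nrN(\beta)$. Let $h=\hat\beta-\beta^*$, $u=\|Xh\|_2/\sqrt n$ and $\Delta=\Delta(\beta^*)$. Optimality gives $u^2\le2\ip\varepsilon{Xh}/n+r\{N(\beta^*)-N(\hat\beta)\}$. By \eqref{eq:noise} and Lemma \ref{lm:geom}(a),
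\[
u^2+\tfrac r2N(h)\le r\big(\tfrac92\|h\|_2+\tfrac12u+2\Delta\big).
\]
Lemma \ref{lm:re} gives $\|h\|_2\le4u/\kappa+N(h)/18$. Hence
\[
u^2+\tfrac r4N(h)\le Cru+2r\Delta\le\tfrac12u^2+Cr^2+2r\Delta .
\]
So $u$ and $N(h)$ are at most $C(r+\Delta)$, and then so is $\|h\|_2$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:noisylower}}

Write $r=r_n$ and $\xi=\varepsilon/\sigma$. Use Section \ref{sec:design} with $(\nu,\zeta)=(nr^2,r^2)$. By hypothesis $\nu\ge Cs$ with $C$ large. By \eqref{eq:M}, $nr/2\le M\sqrt s\le nr$ and $M\ge\sqrt{Cn}/2$.

The number of spiked rows is binomial with mean $\nu$. The expected number of spiked rows that are not private is at most $\nu^2/L\le4s$. So with probability at least $0.99$ we can choose, from $V$ alone, a set $I$ of $\lceil\nu/2\rceil$ private rows. Put $z=Q\xi_I$. Since $V$, $\xi$ and $\Gamma$ are independent, with probability at least $0.9$ this choice is possible and
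\[
\nu/4\le\|\xi_I\|_2^2\le\nu,\qquad\|\Gamma z\|_2\le2\sqrt{n\nu},\qquad|\ip\xi{\Gamma z}|\le6\sqrt{n\nu}.
\]
By \eqref{eq:Q}, we then have $\ip\xi{Xz}\ge M\sqrt k\,\nu/8$, $\|Xz\|_2\le2M\sqrt{k\nu}$ and $\|z\|_K\le4\nu\sqrt{k/s}$. Thus $\bar z=z/(4\nu\sqrt{k/s})$ satisfies
\begin{equation}\label{eq:zbar}
\bar z\in K,\qquad\ip\varepsilon{X\bar z}\ge\sigma nr/64,\qquad\|X\bar z\|_2\le\sqrt n/2 .
\end{equation}
Let $a\in\cA$ attain $\Lambda=\max_{\cA}f$, and write $h=\hat\beta-\beta^*$. The optimality condition is $2X^\top(\varepsilon-Xh)\in\partial f(\hat\beta)$.

\medskip\noindent\emph{Case 1: $\Lambda\le\sigma nr/64$.} Take $\beta^*=0$. Since $f$ is a norm, $2\ip{\varepsilon-Xh}{X\bar z}\le f(\bar z)\le\Lambda$. Together with \eqref{eq:zbar}, this gives $\|Xh\|_2/\sqrt n\ge\sigma r/64$.

\medskip\noindent\emph{Case 2: $\Lambda>\sigma nr/64$.} Take $\beta^*=ta$, with $t$ large. The optimality condition gives
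\[
2\ip{\varepsilon-Xh}{X(ta+h)}=f(ta+h)\ge t\Lambda-f(h).
\]
Since $2\ip{\varepsilon-Xh}{Xh}\le\|\varepsilon\|_2^2/2$, it follows that
\[
\Lambda\le2\ip\varepsilon{Xa}+2\|Xh\|_2\|Xa\|_2+\{\|\varepsilon\|_2^2/2+f(h)\}/t .
\]
With probability at least $3/4$ we have $\|Xa\|_2\le4\sqrt n$, $\ip\varepsilon{Xa}\le8\sigma\sqrt n$ and $\|\varepsilon\|_2\le2\sigma\sqrt n$. Suppose that on this event $\cL(h)\le\sigma r/2000$. Then $f(h)$ has a deterministic bound that does not depend on $t$. For a large enough deterministic $t$, we obtain
\[
\Lambda\le17\sigma\sqrt n+\sigma nr/250 .
\]
Since $nr=\sqrt{n\nu}\ge\sqrt{Cn}$, this contradicts $\Lambda>\sigma nr/64$. \hfill$\square$

\appendix
\section{Technical Lemmas}\label{sec:tech}

We use symmetrization, contraction and Gaussian concentration in their standard forms \cite{LT}, together with the following published facts. In (F1) and (F2), $Z_1,\dots,Z_n$ are i.i.d.\ centered random continuous functions on a compact metric space $U$. We put $Z=\sup_u|\sum_iZ_i(u)|$ and $v=\sup_u\E Z_1(u)^2$, and $t>0$ is arbitrary.

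\begin{itemize}
\item[(F1)] (Fuk--Nagaev inequality \cite{EL}.) For $2\le q<\infty$,
\[
\bbP(Z\ge2\E Z+t)\le\exp\Big(-\frac{t^2}{3nv}\Big)+\frac{C_q\,n\,\E\sup_u|Z_1(u)|^q}{t^q}.
\]
The cited paper treats $q>2$. For $q=2$ the bound follows from the Efron--Stein and Chebyshev inequalities.
\item[(F2)] (Talagrand's inequality in Bousquet's form \cite{Bou}.) If $\sup_u|Z_1(u)|\le\tau$, then
\[
\bbP\big(Z>2\E Z+\sqrt{2nvt}+2\tau t\big)\le e^{-t}.
\]
\item[(F3)] (Gordon's inequalities \cite{Gor}, with Gaussian concentration.) Let $\Gamma$ be an $n_1\times n_2$ standard Gaussian matrix and $g\in\R^{n_2}$ a standard Gaussian vector. Let $A$ be a compact set of unit vectors in $\R^{n_2}$. Each of the following holds with probability at least $1-e^{-9/2}$:
\begin{gather*}
\|\Gamma\|\le\sqrt{n_1}+\sqrt{n_2}+3,\qquad
\min_{\|u\|_2=1}\|\Gamma^\top u\|_2\ge\sqrt{n_2}-\sqrt{n_1}-3,\\
\min_{\|u\|_2=1}\max_{a\in A}\ip u{\Gamma a}\ge\E\max_{a\in A}\ip ga-\sqrt{n_1}-3 .
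\end{gather*}
\end{itemize}

\begin{Lemma}[Geometry of the penalty]\label{lm:geom}\
\begin{enumerate}
\item[(a)] Let $f=a_1\|\cdot\|_1/\sqrt s+a_2\|\cdot\|_{1,2}/\sqrt{s_g}$ with $a_1,a_2\in[0,1]$. For all $\beta,h$,
\[
f(\beta+h)\ge f(\beta)+f(h)-4\|h\|_2-2\Delta(\beta).
\]
\item[(b)] For all $z$, $\|z\|_K\le\|z\|_2+\sqrt2\,N(z)$.
\item[(c)] Under Assumption \ref{as} with $q=\infty$, $\E\sup_{h\in\cT}\ip u{Xh}\le C\|u\|_2\sqrt H$ for each fixed $u\in\R^n$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lm:geom}.} (a) Let $S$ attain $\Delta(\beta)$, and let $G$ be the union of the groups that meet $S$. The triangle inequality gives
\[
f(\beta_S+h)\ge f(\beta_S)+f(h)-\frac{2\|h_S\|_1}{\sqrt s}-\frac{2\|h_G\|_{1,2}}{\sqrt{s_g}}\ge f(\beta_S)+f(h)-4\|h\|_2 .
\]
Replacing $\beta_S$ by $\beta$ on both sides costs at most $2f(\beta_{S^c})\le2\Delta(\beta)$.

(b) Let $D(x)\le1$ and $k=\lfloor s_0\rfloor\ge s_0/2$. Let $t_j$ be the largest Euclidean norm of at most $k$ entries of $x_{(j)}$. Let $G$ be the union of the $s_g$ groups with the largest $t_j$. Every other group has $t_j\le1/\sqrt{s_g}$. Separating its $k$ largest entries from the rest gives
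\[
\ip{x_{(j)}}{z_{(j)}}\le t_j\Big(\|z_{(j)}\|_2+\frac{\|z_{(j)}\|_1}{\sqrt k}\Big)\le\frac{\|z_{(j)}\|_2}{\sqrt{s_g}}+\frac{\sqrt2\,\|z_{(j)}\|_1}{\sqrt s}.
\]
The $s$ largest entries of $x_G$ have norm at most one, and the others are at most $1/\sqrt s$ in absolute value. So $\ip{x_G}z\le\|z\|_2+\|z_G\|_1/\sqrt s$. Add these bounds and take the supremum over $x$.

(c) By (b), $\cT\subseteq3K$. We have $|\cS|\le(ed/s_g)^{s_g}(es_gb/s)^s=e^H$. Take a $1/2$-net of size at most $5^s$ in the unit sphere of each support. Then $D(X^\top u)$ is at most twice the maximum of at most $e^{3H}$ variables, each sub-Gaussian with parameter $\|u\|_2$. The sub-Gaussian maximal inequality gives the claim. \hfill$\square$

\begin{Lemma}[Deleting rows from a subadditive functional]\label{lm:tal}
Let $w_1,\dots,w_n$ be i.i.d. For $I\subseteq[n]$, let $Y(I)$ be a measurable function of $(w_i)_{i\in I}$ that is monotone and subadditive in $I$, with $Y(\emptyset)=0$. For $B>0$, let $R$ be the least size of a set $O$ with $Y(O^c)\le2B$. Then
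\[
\E2^R\le\bbP\big(Y([n])\le B\big)^{-2}.
\]
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lm:tal}.} Let $A$ be the set of samples with $Y([n])\le B$, and put
\[
R'(w)=\min_{w',w''\in A}\big|\{i:w_i\notin\{w_i',w_i''\}\}\big| .
\]
Talagrand's inequality for control by two points \cite[Theorem 3.1.1]{Tal} states that $\E2^{R'}\le\bbP(A)^{-2}$. Take $w',w''$ that attain the minimum, and let $I'=\{i:w_i=w_i'\}$ and $I''=\{i:w_i=w_i''\}$. Monotonicity, applied to the samples $w'$ and $w''$, gives $Y(I')\le B$ and $Y(I'')\le B$. Subadditivity gives $Y(I'\cup I'')\le2B$. Hence $R\le R'$. \hfill$\square$

\end{document}
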